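\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\dep}{\mathrm{dep}}
\newcommand{\WS}{\mathit{WS}}
\newcommand{\OPT}{\textsc{Opt}}
\newcommand{\QP}{\textsc{Queue-Push}}
\newcommand{\MP}{\textsc{Max-Push}}
\newcommand{\Flush}{\textsc{Flush}}
\newcommand{\Collect}{\textsc{Collect}}
\newcommand{\Rebuild}{\textsc{Rebuild}}

\title{The Price of Recency in Self-Adjusting Complete Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A self-adjusting complete binary tree serves requests from a single source and rearranges its $n$ items by swapping neighbors. Ideally, the $r$-th most recently used item sits at depth $\lfloor\log r\rfloor$. We ask how the cost depends on the precision with which this ideal is enforced. For $1/n\le\beta\le1$, we show that keeping every item at depth at most $\log r+\beta$ after every request costs the best online algorithm
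\[
\Theta\Bigl(\log n\cdot\log\Bigl(2+\frac{\log\log n}{\beta\log n}\Bigr)\Bigr)
\]
amortized swaps per request. The upper bound is deterministic, and the lower bound holds for randomized algorithms against an oblivious adversary. In particular, an exact Most Recently Used (MRU) tree costs $\Theta(\log^2n)$ to maintain online, which answers a question of Avin, Mondal and Schmid. If the slack is a non-increasing function $\beta(r)\le 1$ of the rank, then it is compatible with a constant competitive ratio (up to an additive term depending only on $n$) exactly when $\beta(r)=\Omega(\log\log r/\log r)$.
\end{abstract}

\section{Introduction}

A reconfigurable network can shorten the routes to the destinations that are currently in demand, but it pays for every change. Avin, Mondal and Schmid~\cite{AMS} introduced a basic model of this situation. There is one source, attached to the root of a complete binary tree with $n$ nodes, and each node hosts one item. A request costs the depth of the requested item, and a swap of two neighboring items costs one.

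Their analysis is built around the \emph{Most Recently Used (MRU) tree}, in which the item of rank $r$, that is, the $r$-th most recently requested item, has depth $\lfloor\log r\rfloor$. Such a tree gives every destination a guarantee on its route length at all times. The direct way to maintain it, called \MP, spends $O(\log^2r)$ swaps on a request of rank $r$. Whether an MRU tree can be maintained at a cost proportional to the access cost is left open in~\cite{AMS} and again in~\cite{Rotor}. The constant-competitive algorithms of those papers give weaker guarantees. \textsc{Random-Push} keeps the \emph{expected} depth below $\log r+3$, while the deterministic algorithms \textsc{Move-Half} and \textsc{Rotor-Push} do not guarantee depth $O(\log r)$~\cite[Table~1]{Rotor}.

This paper asks a quantitative question: \emph{how precisely can a tree follow the recency order on a given budget of swaps?} We say that a tree has \emph{slack} $\beta$ if every item of rank $r$ has depth at most $\log r+\beta$. Although depths are integers, fractional slack is meaningful. It says that an item may enter level $j$ only when its rank is at least $2^{j-\beta}$, so it measures how sharp the boundaries between levels are. Slack $1/n$ already forces an exact MRU tree.

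Our \textbf{\emph{contributions}} are as follows. Let
\[
F(n,\beta)=\log n\cdot\log\Bigl(2+\frac{\log\log n}{\beta\log n}\Bigr).
\]
We first prove a lower bound.

\begin{theorem}\label{thm:lower}
Let $1/n\le\beta\le1$. Every online algorithm whose tree has slack $\beta$ after every request performs $\Omega(F(n,\beta))$ amortized swaps per request. This also holds for the expected number of swaps of a randomized algorithm against an oblivious adversary.
\end{theorem}

We match it with a deterministic algorithm, \QP.

\begin{theorem}\label{thm:upper}
Let $1/n\le\beta\le1$. There is a deterministic online algorithm that maintains slack $\beta$ and serves every sequence $\sigma$ at cost $O(F(n,\beta)\,|\sigma|+n\log n)$.
\end{theorem}

Thus the cost stays at $\Theta(\log n)$ as the slack falls from $1$ to $\log\log n/\log n$. It is $\Theta(\log n\log\log\log n)$ at $\beta=1/\log n$, and $\Theta(\log n\log\log n)$ at $\beta=1/\log^2n$. The far end of the range settles the open problem above.

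\begin{corollary}\label{cor:exact}
The optimal amortized cost of maintaining an exact MRU tree online is $\Theta(\log^2n)$, and the best competitive ratio of an algorithm that does so is $\Theta(\log n)$. \MP{} attains both bounds, and randomization does not help.
\end{corollary}

Finally, we let the slack depend on the rank, and determine which guarantees are compatible with dynamic optimality.

\begin{theorem}\label{thm:threshold}
Fix a non-increasing function $\beta:\mathbb N\to[0,1]$. Slack $\beta(r)$ can be maintained by an online algorithm that is $O(1)$-competitive, up to an additive term depending only on $n$, if and only if
\[
\beta(r)=\Omega(\log\log r/\log r).
\]
In that case the algorithm can be deterministic, with additive term $O(n\log n)$.
\end{theorem}

In particular, a deterministic dynamically optimal tree can guarantee depth $\log r+o(1)$ to all items at all times.

Informally, the bounds arise as follows. Each level acts as a queue, and pushing items down is cheap if the exits of consecutive queues are close in the tree. A request for an item inside a queue shifts that queue against the one above it. Since $\log n$ levels share the requests, the adversary can shift every queue by about a $1/\log n$ fraction of its length per turn, whereas the slack absorbs only a $\beta$ fraction. This accounts for the ratio $1/(\beta\log n)$. The factor $\log\log n$ is the price of being \emph{ready} for a shift. In each level, one particular bit of the queue position must be cheap to flip, and this bit is different from level to level. Arranging for that resembles the oblivious simulation of a Turing machine tape~\cite{HS,PF}.

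\medskip
\noindent\textbf{Paper Organization:} Section~\ref{sec:model} fixes the model, and Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:alg} describes and analyzes \QP{} for a general layout of the queues. Section~\ref{sec:layouts} supplies two layouts and completes the proofs. Related work and open questions are in Sections~\ref{sec:related} and~\ref{sec:conclusion}. The appendix treats a more restrictive rule for swaps.

\section{Model and Preliminaries}\label{sec:model}

Logarithms are binary. The tree has $n=2^{L+1}-1$ nodes in levels $0,\dots,L$, and each node hosts one item. The items have distinct \emph{ranks} $1,\dots,n$. A request for the item of rank $r$ gives it rank $1$ and increases the ranks $1,\dots,r-1$ by one. Of two items, the one with the larger rank is \emph{older}. The initial ranks are given, and the initial tree is an MRU tree for them.

On a request, the algorithm pays the depth of the requested item, and the ranks are updated. The algorithm may then swap items along edges, at cost one per swap. Two items at distance $d$ can be \emph{interchanged} with at most $2d$ swaps, leaving all others in place. We allow swaps anywhere in the tree. Appendix~\ref{app:connected} shows that our upper bounds persist if swaps must be connected to the access path, as they are for the algorithms of~\cite{Rotor}.

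\begin{definition}[Slack]
Let $\beta$ be a number in $[0,1]$, or a non-increasing function from ranks to $[0,1]$. A tree has \emph{slack} $\beta$ if $x.\dep\le\log(x.\rank)+\beta(x.\rank)$ for every item $x$. An algorithm \emph{maintains} slack $\beta$ if this holds, with probability one, whenever it has finished serving a request.
\end{definition}

This is the depth bound of the MRU$(\beta)$ trees of~\cite{AMS}, extended to fractional $\beta$. We will use that $1-\beta\le2^{-\beta}\le1-\beta/2$ on $[0,1]$. If $\beta\le1/n$, an item in level $j$ has rank at least $(1-\beta)2^j>2^j-1$. Counting from the last level upward shows that the tree is then an exact MRU tree.

\begin{definition}[Cost]
An algorithm has \emph{amortized cost} $C$ if its expected cost on every sequence $\sigma$ is at most $C|\sigma|+a$. It is \emph{$\rho$-competitive} if this cost is at most $\rho\cdot\OPT(\sigma)+a$, where $\OPT$ is the offline optimum and is not subject to any slack. Here $a$ may depend on $n$ but not on $\sigma$. The algorithm is \emph{dynamically optimal} if $\rho$ is independent of $n$.
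\end{definition}

Note that~\cite{AMS} uses the strict ratio, with $a=0$. The working set bound $\WS(\sigma)$ is the sum of the logarithms of the requested ranks. We write $m_k$ for the number of requests of rank at least $2^k$, so that $\sum_{k\ge1}m_k\le\WS(\sigma)\le2\sum_{k\ge1}m_k$. We have
\begin{equation}\label{eq:opt}
\WS(\sigma)/8-O(n)\le\OPT(\sigma)\le L|\sigma|.
\end{equation}
The upper bound is met by never swapping. The lower bound is a weak form of~\cite[Theorem~1]{AMS}; Appendix~\ref{app:ws} verifies it under our conventions.

We also recall \MP~\cite{AMS}. On a request for $x$ in level $k$ of an MRU tree, let $y_j$ be the oldest item of level $j<k$. It moves $x$ to the place of $y_0$, each $y_j$ with $j<k-1$ to the place of $y_{j+1}$, and $y_{k-1}$ to the place of $x$. This restores the MRU property with $O(k^2)$ swaps.

\section{The Cost of Small Slack: A Lower Bound}\label{sec:lower}

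Let $1/n\le\beta\le1$, and let $L$ be large. For later use, we prove Theorem~\ref{thm:lower} under a weaker assumption: \emph{the algorithm maintains slack $\beta$ for ranks at least $2^{L/2-1}$, and slack $1$ for smaller ranks.}

Let \emph{band} $j$ be the set of items with ranks in $[2^j,2^{j+1})$, and let $J=\{j: L/2\le j<L\}$. For $1\le i\le L$, the \emph{$i$-color} of an item of depth at least $i$ is the node of level $i$ whose subtree contains it. An item of smaller depth has a private $i$-color, used by no other item. A swap changes $i$-colors only if its edge joins levels $i-1$ and $i$, and then it changes two. Let $N(i,j)$ count the changes of $i$-color undergone by items while they are in band $j$. Then
\begin{equation}\label{eq:swaps}
\sum_{i,j}N(i,j)=2\cdot(\text{number of swaps}).
\end{equation}
The \emph{histogram} of a set of items records how often each $i$-color occurs in it. The \emph{distance} of two histograms is half their $\ell_1$-distance.

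\begin{lemma}\label{lem:balance}
Let $j\in J$ and $i\le j$. At times between requests:
\begin{enumerate}
\item[(a)] at most $2^{j-i+1}$ items of rank less than $2^j$ share an $i$-color;
\item[(b)] the histograms of band $j$ at any two times have distance at most $6\beta2^j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Items of rank less than $2^j$ have depth at most $j$, which gives (a). For (b), let $k\in\{j,j+1\}$. An item of depth at least $k$ has rank at least $2^{k-1}$, so slack $\beta$ applies to it, and its rank is at least $(1-\beta)2^k$. Hence the items of rank less than $2^k$ and the items of depth less than $k$, two sets of equal size, have a symmetric difference of size at most $2\beta2^k$. So band $j$ and level $j$ have a symmetric difference of size at most $6\beta2^j$, and their histograms have distance at most $3\beta2^j$. The histogram of level $j$ never changes.
\end{proof}

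\subsection{The Request Sequence}

Put
\[
b=\min\{\lfloor\log(1/\beta)\rfloor-7,\ \lfloor L/4\rfloor\},\qquad \xi=2^b/L .
\]
Assume for now that $b\ge4$, and put $\Delta_j=2^{j-b}$, $U=2^{b-3}$ and $\ell_j=U\Delta_j=2^{j-3}$. Let $Z$ be a distribution on $\{0,\dots,U\}$ with mean at most $\xi$, and let $m$ be a large multiple of $2^{L+1}$.

We specify requests by their ranks, which do not depend on the algorithm. The sequence $\sigma$ opens with $n$ requests of rank $n$, so that every item is requested once. Then come $m$ \emph{main} requests of rank $n$, numbered from $0$. Before main request $t$, we insert a \emph{burst} for every $j\in J$ with $\ell_j\mid t$, in decreasing order of $j$. The burst consists of $z\Delta_j$ requests of rank $2^j$, where $z$ is drawn from $Z$ independently each time. Thus
\[
\E|\sigma|\le n+m+|J|\,m\xi/U\le6m .
\]

A \emph{$j$-epoch} starts just before a burst for $j$ and ends when the next $\ell_j$ main requests have been served. There are $m/\ell_j$ such epochs. All other bursts inside a $j$-epoch request ranks at most $2^{j-1}$, and so do not affect larger ranks. At the start of the epoch, define the following \emph{blocks} of $\Delta_j$ items:
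\begin{align*}
A_u&:\ \text{ranks in }[2^j-(u+1)\Delta_j,\ 2^j-u\Delta_j), &&0\le u<2U,\\
B_u&:\ \text{ranks in }[2^{j+1}-(u+1)\Delta_j,\ 2^{j+1}-u\Delta_j), &&0\le u<U.
\end{align*}
All these ranks exceed $2^{j-1}$. During the opening burst, $A_0,\dots,A_{z-1}$ enter band $j$. During the $u$-th group of $\Delta_j$ main requests, $A_{u+z}$ enters band $j$ and $B_u$ leaves it.

Fix $i\le j$. Let $\delta(A,B)$ be the distance between the histograms of two blocks \emph{at the start of the epoch}. It is determined before $z$ is drawn. The largest number of disjoint equally colored pairs in $A\times B$ is $\Delta_j-\delta(A,B)$.

\begin{lemma}\label{lem:epoch}
Let $C$ be the contribution of the epoch to $N(i,j-1)+N(i,j)$. Then
\[
\sum_{u<U}\delta(A_{u+z},B_u)\le\ell_j/20+2C .
\]
\end{lemma}
\begin{proof}
Compare the histograms of band $j$ before and after group $u$. By Lemma~\ref{lem:balance}(b), their distance is at most $6\beta2^j\le\Delta_j/20$. So $\delta(A_{u+z},B_u)$ is at most $\Delta_j/20$ plus the number of color changes of two kinds. The first are changes during the group of items that stay in band $j$. The second are changes, since the start of the epoch, of items of $B_u$ before the group and of items of $A_{u+z}$ up to its end. All of these happen in band $j-1$ or $j$. Summed over $u$, each kind contributes at most $C$.
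\end{proof}

\subsection{Large Shifts}

When $\xi$ is large, the block $B_u$ has too many possible partners to resemble all of them.

\begin{lemma}\label{lem:large}
Suppose $W=\lfloor\xi\rfloor\ge8$, and let $Z$ be uniform on $\{0,\dots,W-1\}$. Then the expected number of swaps is $\Omega(mL\log W)$.
\end{lemma}
\begin{proof}
Let $j\in J$ and $0\le j-i\le\log W-2$, and condition on the history before a $j$-epoch. By Lemma~\ref{lem:balance}(a), the color of an item of $B_u$ occurs in at most $W/2$ of the blocks $A_u,\dots,A_{u+W-1}$. Hence $\E_z\,\delta(A_{u+z},B_u)\ge\Delta_j/2$, and Lemma~\ref{lem:epoch} gives $\E C\ge\ell_j/5$. Summing over epochs, $\E[N(i,j-1)+N(i,j)]\ge m/5$. There are $\Omega(L\log W)$ such pairs $(i,j)$, so \eqref{eq:swaps} proves the claim.
\end{proof}

\subsection{Shifts by a Single Block}

The mere possibility of a shift by one block forces neighboring blocks to share colors. If this happens in many levels and colors persist, then equally colored items form a cluster that doubles at many scales. Such a cluster could not have fitted into an earlier level.

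\begin{lemma}\label{lem:small}
Let $Z$ equal $1$ with probability $p=\min\{1/2,\xi\}$, and $0$ otherwise. Let $i$ and $c$ be integers with $L/2\le i\le3L/4$ and $1/p\le c\le b/400$. Then $N=\sum_{j=i+c-1}^{i+321c}N(i,j)$ satisfies $\E N\ge m/7$.
\end{lemma}
\begin{proof}
All colors are $i$-colors. Put $h=i+c$ and $j_t=h+4t$ for $1\le t\le80c$. These numbers belong to $J$.

\emph{Pairs.} Let $j=j_t$, and condition on the history before a $j$-epoch. Apply Lemma~\ref{lem:epoch} with $z=0$ and with $z=1$. The triangle inequality gives
\[
\sum_{u<U}\delta(A_u,A_{u+1})\le\frac{\ell_j}{10}+2\E[C\mid z=0]+2\E[C\mid z=1]\le\frac{\ell_j}{10}+\frac2p\,\E C .
\]
For each even $u<U$, select $\Delta_j-\delta(A_u,A_{u+1})$ disjoint equally colored pairs in $A_u\times A_{u+1}$. Call the pairs selected in all $j_t$-epochs the \emph{$t$-pairs}. Their expected number is at least
\begin{equation}\label{eq:pairs}
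0.4m-\tfrac2p\,\E[N(i,j_t-1)+N(i,j_t)] .
\end{equation}

\emph{Visits.} A \emph{visit} begins when an item enters band $h$ and lasts until that item is next requested. There are at most $|\sigma|$ visits. Order them by their starting times, and divide them into consecutive \emph{runs} of $2^{h-2}$ visits; the last run may be shorter. No requested rank lies strictly between $2^{h-1}$ and $2^h$. Therefore, just before the request that starts a run, the items of that run have the ranks $2^h-1,2^h-2,\dots$, in order. The \emph{tag} of a visit is the color of its item at that moment. By Lemma~\ref{lem:balance}(a), at most $2^{c+1}$ visits of a run share a tag.

Identify each item of a block with its current visit. For a fixed $t$, the blocks $A_u$ with $u<U$ enter band $j_t$ during their own epoch, and visits enter this band in the order in which they began. So these blocks, over all $j_t$-epochs, lie in disjoint intervals of the order of visits, one after the other. In particular, a visit belongs to at most one $t$-pair. For each $j_t$-epoch and each even $u<U$, place a \emph{$t$-cut} in the order of visits between $A_u$ and $A_{u+1}$. There are $m/(2\Delta_{j_t})$ such cuts.

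\emph{Good pairs.} A $t$-pair is \emph{good} if its visits have the same tag, lie in the same run, and are not separated by a $t'$-cut with $t'>t$.

If the tags differ, one of the two items changed color between receiving its tag and being selected, and it did so in one of the bands $h-1,\dots,j_t-1$. For a fixed $t$, this affects at most $N$ pairs. A cut or a boundary between runs separates at most $\Delta_{j_t}$ of the $t$-pairs. The expected number of $t$-pairs lost in this way is at most
\[
\frac m2\sum_{k\ge1}2^{-4k}+\frac{6m\,\Delta_{j_t}}{2^{h-2}}\le\frac m{30}+6m\,2^{320c-b+2}\le\frac m{10}.
\]
Summing \eqref{eq:pairs} over $t$, the expected number of good pairs is at least
\[
80c\,(0.3m-\E N)-\tfrac2p\,\E N\ \ge\ 24cm-82c\,\E N .
\]

\emph{Counting.} For a visit $v$ and $1\le t\le80c+1$, let $K_t(v)$ be the set of visits with the same run and tag as $v$ that no $t'$-cut with $t'\ge t$ separates from $v$. These sets grow with $t$, and their sizes lie between $1$ and $2^{c+1}$. For a good $t$-pair $\{v,v'\}$, the sets $K_t(v)$ and $K_t(v')$ are disjoint subsets of $K_{t+1}(v)=K_{t+1}(v')$. Charge the pair to a member whose set at least doubles at this step. A visit is charged at most $c+1$ times, so the expected number of good pairs is at most $6(c+1)m\le12cm$. Hence $\E N\ge12m/82\ge m/7$.
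\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
First, $\Omega(L)$ swaps per request are always needed. Request rank $n$ repeatedly. Within $n$ requests, each of the $2^L$ items in level $L$ must rise to depth at most $1$, and a swap lifts only one item. This proves the theorem if $\beta\ge\log L/L$.

Otherwise $b=\Omega(\log L)$, so $b\ge4$. Apply Lemma~\ref{lem:small} for every admissible $i$ and every $c=\lceil1/p\rceil400^k\le b/400$, $k\ge0$. For a fixed $i$, the ranges of bands are disjoint. By \eqref{eq:swaps}, the expected number of swaps is $\Omega(mL(\log(pb)-O(1)))$. Since $m$ is arbitrarily large and $\E|\sigma|\le6m$, this bound and Lemma~\ref{lem:large} are bounds on the amortized number of swaps. That number is therefore
\[
\Omega\bigl(L\cdot\max\{1,\ \log\xi-O(1),\ \log(pb)-O(1)\}\bigr)=\Omega\bigl(L\log(2+\xi b)\bigr).
\]
For the last step, use $p=\xi$ if $\xi\le1/2$, and average the last two terms otherwise. If $b=\lfloor L/4\rfloor$, the bound is $\Omega(L^2)$, and $F(n,\beta)=O(L^2)$. If not, then $2^b\ge1/(256\beta)$, so $\xi b=\Omega(\log L/(\beta L))$.
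\end{proof}

\section{Deterministic Algorithm}\label{sec:alg}

\QP{} keeps the first few levels exact and runs the others, except the last, as circular queues. A request leaves a hole in a queue. We fill it with an item so old that it may sit at any depth, and we remove holes in batches.

\subsection{The \QP{} Algorithm}

\noindent\textbf{Parameters.} We are given an integer $4\le q<L$ and integers $b_i\ge3$ for $q\le i<L$, with $b_{i+1}-b_i\in\{0,1\}$. Put $\Delta_i=2^{i-b_i}$ and $S_i=\sum_{j=q}^i\Delta_j$, with $S_{q-1}=0$. We require
\begin{equation}\label{eq:param}
\Delta_i\ge2,\qquad S_i\le6\Delta_i,\qquad 4S_i\le\beta(2^{i+1})\,2^i .
\end{equation}
There are two modes, each with a tolerance $\theta$ and batch sizes $P_i$. In the \emph{eager} mode, $\theta=0$ and $P_i=1$. In the \emph{lazy} mode, $\theta=1/L$ and $P_i=\Delta_i$, and we require $\Delta_i\le\theta2^i$.

A \emph{layout} identifies the nodes of each level $i$ with $\Z_{2^i}$; bit position $0$ is the least significant. Its quality is described by numbers $c_i\ge1$ and non-decreasing numbers $w_i\ge1$ such that:
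\begin{enumerate}
\item[(L1)] two nodes of level $i$ that differ only in bit positions within distance $y$ of $i-b_i$ are at tree distance $O(w_i+y)$;
\item[(L2)] node $s$ of level $i+1$ is at tree distance at most $c_i$ from node $s\bmod2^i$ of level $i$.
\end{enumerate}

\noindent\textbf{State.} Levels $0,\dots,q-1$ form the \emph{top}, which is an exact MRU tree on the ranks below $2^q$. Each level $q\le i<L$ keeps a \emph{list} of all its nodes, with positions counted from $0$. Reordering a list moves no items. The first $u_i$ nodes of the list are \emph{used}, and the rest are \emph{free}. A used node is either \emph{live} or a \emph{hole}. Items on live nodes are live. Items on holes, on free nodes or in level $L$ are \emph{stale}. The live items of a level, in list order, are divided into consecutive \emph{cohorts} of at most $\Delta_i$ items. The level also has integer counters $g_i$ and $d_i$, and some of its nodes are \emph{marked}.

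Initially each list is $0,1,\dots,2^i-1$, all its nodes are live and unmarked, all cohorts are singletons, and $g_i=d_i=0$. The algorithm begins by sorting the items of each list from oldest to youngest, with $O(n\log n)$ swaps.

\medskip
\noindent\textbf{Operations.} A \emph{cheapest matching} is a perfect matching of least total tree distance.

\begin{description}
\item[$\Flush(i)$.] If $i<L-1$ and level $i+1$ has fewer than $P_i$ free nodes, first call $\Flush(i+1)$. The \emph{source} consists of the first $P_i$ nodes of list $i$. If $i<L-1$, the \emph{target} consists of the first $P_i$ free nodes of list $i+1$, and we interchange the items of source and target along a cheapest matching. Each target node becomes live or a hole, as its partner was, and the arriving live items form a new cohort. Finally, for every $i$, the source nodes become free and go to the end of their list, in order, and $g_i$ increases by $P_i$.

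\item[$\Collect(i)$.] Mark all holes of level $i$, make them free, and move them to the end of the list. Add their number to $d_i$.

\item[$\Rebuild(k)$.] Call $\Collect(i)$ for $q\le i\le k$. Then do the following for $i=k,k-1,\dots,q$. If $i<k$, set $g_i=g_{i+1}+u_{i+1}$. Replace the list by $g_i,g_i+1,\dots,g_i+2^i-1$ modulo $2^i$, keeping $u_i$. Remove all marks and set $d_i=0$. Move each cohort, along a cheapest matching, to the nodes that now occupy its list positions. The stale items of the level take the remaining nodes.
\end{description}

In \Rebuild, the matchings of a level form disjoint paths and cycles. Interchanging along each of them backwards realizes all the moves, with a number of swaps at most twice the total distance.

\medskip
\noindent\textbf{Upon a request for $x$,} after accessing $x$:
\begin{enumerate}
\item If $x$ is in the top, apply \MP{} and stop.
\item If level $q$ has no free node, call $\Flush(q)$.
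\item Let $s$ be the node of $x$, and let $f$ be the first free node of level $q$. Interchange the items of $s$ and $f$, and apply the cyclic move of \MP{} to $x$, now in level $q$. The oldest item of the top thereby arrives at $f$. If $x$ was live, $s$ becomes a hole. The node $f$ becomes live, and its item forms a new cohort.
\item For $i=q,\dots,L-1$: merge adjacent cohorts of level $i$ as long as some two have at most $\Delta_i$ items together; if the level has at least $\Delta_i$ holes, call $\Collect(i)$; if $d_i>\theta2^i$, call $\Rebuild(i)$.
\end{enumerate}

In the analysis we update the ranks at step~3. When $\Flush(i)$ moves its source, level $i$ has fewer than $P_i$ free nodes and fewer than $\Delta_i$ holes, and $d_j\le\theta2^j$ for all $j$. In particular, the source nodes are used. Level $i$ never has more than $2\Delta_i$ holes, and $d_i\le\theta2^i+2\Delta_i$ at all times.

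\subsection{The Depth Guarantee}

\begin{lemma}\label{lem:depth}
At most $3S_i$ nodes of levels $q,\dots,i$ are not live. A live item that is removed by $\Flush(i)$ has rank at least $2^{i+1}-4S_i$. The tree has slack $\beta$ after every operation.
\end{lemma}
\begin{proof}
Only $\Flush(i)$ can increase the number of non-live nodes in levels $q,\dots,i$, since step~3 creates a live node in level $q$ and at most one hole. Right after $\Flush(i)$, level $i$ has fewer than $3\Delta_i$ non-live nodes. The first claim follows by induction on $i$.

Say that an item is \emph{behind} a live item $x$ if it is in the top, or is live in a smaller level, or is in a later cohort of the level of $x$. Initially, and whenever $x$ enters level $q$ in step~3, no older item is behind $x$. Afterwards an item can get behind $x$ in only two ways. It can be requested, and then it is younger than $x$. Or it can remain in the cohort of $x$ when $x$ is flushed from some level $j$, which applies to at most $\Delta_j$ items. So when $x$ is flushed from level $i$, at most $S_i$ of the top and live items remaining in levels $0,\dots,i$ are older than $x$. There are at least $2^{i+1}-1-3S_i$ such remaining items. This proves the second claim.

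The rank $r$ of an item does not decrease until it is requested. Hence every live item of level $i+1$, and for $i=L-1$ every stale item, satisfies
\[
r\ge2^{i+1}-4S_i\ge2^{i+1}\bigl(1-\beta(2^{i+1})/2\bigr)\ge2^{i+1-\beta(2^{i+1})} .
\]
This includes the items that have been there from the start. Either $r\ge2^{i+1}$ or $\beta(r)\ge\beta(2^{i+1})$, and in both cases depth $i+1$ is permitted. Live items of level $q$ have rank at least $2^q$, and the top is exact.
\end{proof}

\subsection{The Adjustment Cost}

Let $X_i$ be the total number of nodes flushed from level $i$, with multiplicity. We think of a hole as being created in step~3, descending with flushes, and disappearing when it is collected or flushed from level $L-1$. A request creates at most one hole. Let $H$ be the sum, over all collected holes, of the level in which they are collected.

\begin{lemma}\label{lem:flow}
$X_i\le4m_{i-1}+6S_i$. Moreover, $\sum_iX_i$ and $H$ are $O(\WS(\sigma)+n)$.
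\end{lemma}
\begin{proof}
The number of live items in levels $q,\dots,i$ grows only on a request for an item that is stale, or live in a deeper level. Such an item has rank at least $2^i$. By Lemma~\ref{lem:depth}, at most $m_i+3S_i$ live items are therefore flushed from level $i$. At most $m_{i-1}$ holes are created in level $i$.

Any other hole that is flushed from level $i$ arrived on a free node, at a position at least $2^i-3S_i\ge2^i/4$, and saw no collection in that level. So it was present for flushes of at least $2^i/4$ nodes in total. Fewer than $\Delta_i\le2^i/8$ holes are present at each flush, so there are at most $X_i/2$ such holes. Thus $X_i\le m_i+3S_i+m_{i-1}+X_i/2$, which gives the bounds on $X_i$ and $\sum_iX_i$.

A request of rank $r$ creates a hole only if $r\ge2$, and does so at depth at most $\log r+1$. Each descent of the hole is counted in some $X_i$. This bounds $H$.
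\end{proof}

The next lemma says that each list is nearly in cyclic order, and that the head of a queue is nearly aligned with the tail of the next one.

\begin{lemma}\label{lem:align}
After every operation the following hold.
\begin{enumerate}
\item[(a)] $g_i\equiv g_{i+1}+u_{i+1}+d_{i+1}\pmod{2^i}$ for $q\le i<L-1$.
\item[(b)] At most $d_i$ nodes of level $i$ are marked. Each unmarked node $s$, at position $p$, has an integer \emph{label} in $[g_i+p,\ g_i+p+d_i]$ that is congruent to $s$ modulo $2^i$. The labels increase along the list, and any two differ by less than $2^i$.
\end{enumerate}
\end{lemma}
\begin{proof}
Both statements hold initially, with label $g_i+p$ at position $p$. $\Rebuild(k)$ establishes (b) for $i\le k$ with these same labels, and (a) for $i<k$. It does not change $g_k$. Flushes, collections and step~3 preserve (a), by inspection.

For (b), let a flush add $2^i$ to the labels of the unmarked source nodes. It also adds $2^i$ to $g_i+p$ for these nodes, and leaves $g_i+p$ unchanged for the others. A collection of $e$ holes preserves the order of the unmarked nodes, lowers their positions by at most $e$, and adds $e$ to $d_i$.
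\end{proof}

An \emph{arc} is a cyclic interval of $\Z_{2^i}$. Translating an arc by one can be very expensive in the tree. If its items may be permuted, however, it is cheap to move. This is the reason for having cohorts.

\begin{lemma}\label{lem:match}
Fix a level $i$ and $R\ge\Delta_i$. There are weights $\kappa(s)\ge0$ on $\Z_{2^i}$, of total $O(2^i)$, with the following property. Any two arcs $I,I'$ of equal length at most $\Delta_i$, whose first elements have cyclic distance at most $R$, have a perfect matching of total tree distance
\[
O\Bigl(\Delta_i\bigl(w_i+\log(R/\Delta_i)\bigr)+\sum_{s\in I}\kappa(s)\Bigr).
\]
\end{lemma}
\begin{proof}
Let $\kappa(s)$ be the least $k\ge0$ such that all $s'$ within cyclic distance $2R$ of $s$ agree with $s$ in all bit positions from $\lceil\log R\rceil+k$ on. If $\kappa(s)>k$, then $\lceil\log R\rceil+k<i$, and $s$ is within $2R$ of a multiple of $2^{\lceil\log R\rceil+k}$. This holds for $O(2^{i-k})$ nodes, so the weights sum to $O(2^i)$.

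Cut both arcs in the same way into pieces whose lengths are distinct powers of two. In corresponding pieces of length $2^e$, match the nodes that are congruent modulo $2^e$. Matched nodes $s\in I$ and $s'\in I'$ have cyclic distance at most $2R$. So they differ only in positions from $e$ to $\lceil\log R\rceil+\kappa(s)$. As $\log\Delta_i=i-b_i$, property (L1) bounds their tree distance by
\[
O\bigl(w_i+(\log\Delta_i-e)+\log(R/\Delta_i)+\kappa(s)\bigr).
\]
It remains to note that $\sum_{e\le\log\Delta_i}2^e(\log\Delta_i-e)=O(\Delta_i)$.
\end{proof}

A \emph{stretch} is a set of nodes that are consecutive in a list. Its \emph{arc} consists of the residues of all integers from its smallest label to its largest, and is empty if all its nodes are marked. By Lemma~\ref{lem:align}(b), a stretch and its arc contain the same unmarked nodes. The marked nodes of the stretch and of its arc are its \emph{defects}.

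Lemma~\ref{lem:match} extends to two stretches of equal size $a\le\Delta_i$, with $e$ defects in total, at an extra cost of $O(ie)$. Indeed, truncate both arcs to their first $\max\{a-e,0\}$ elements, match these, and discard the pairs that contain a marked node. At most $2e$ nodes of each stretch remain unmatched, and we pair them arbitrarily. The second stretch may also lie in level $i+1$. In that case we reduce its truncated arc modulo $2^i$, and pay a further $c_i$ per pair by (L2).

\begin{lemma}\label{lem:cost}
Let $\mu_i=\log(2+\theta2^{b_i})$. The total cost of \QP{} is $O(q^2m_1+\WS(\sigma)+n\log n)$ plus the following charges.
\begin{center}
\begin{tabular}{lll}
 & per node flushed from level $i$ & per hole collected in level $k$\\ \hline
eager mode & $O(c_i)$ & $O(2^{b_k}w_k)$\\
lazy mode & $O(c_i+w_i+\mu_i)$ & $O(L(w_k+\mu_k))$
\end{tabular}
\end{center}
\end{lemma}
\begin{proof}
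By Lemma~\ref{lem:depth}, the access and steps 1 and 3 cost $O(q^2+\log r)$ for a request of rank $r\ge2$. A request of rank $1$ costs nothing.

\emph{Rebuilds.} Consider level $i$ in $\Rebuild(k)$, after the collections. Because of the merging rule, it has $O(2^i/\Delta_i)$ cohorts. They occupy disjoint stretches with disjoint arcs, and have at most $2d_i$ defects in total. By Lemma~\ref{lem:align}(a), the rebuild changes $g_i$ by $-\sum_{i<j\le k}d_j$ modulo $2^i$. By Lemma~\ref{lem:align}(b), the old and new arcs of a cohort thus start within cyclic distance
\[
R=\Delta_i+\sum_{j=i}^kd_j=O(\theta2^k+\Delta_k).
\]
Since $\Delta_k\le2^{k-i}\Delta_i$, Lemma~\ref{lem:match} bounds the cost of level $i$ by $O(2^i(w_k+\mu_k+k-i)+id_i)$. Over all rebuilds, the terms $id_i$ sum to at most $H$. The other terms sum to $O(2^k(w_k+\mu_k))$ for one call. We charge this to the $d_k\ge\max\{\Delta_k,\theta2^k\}$ holes that were collected in level $k$ since it was last rebuilt.

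\emph{Eager flushes.} Here all $d_j$ are zero. By Lemma~\ref{lem:align}, the source is node $g_i$ and the target is node $g_{i+1}+u_{i+1}$, and these are congruent modulo $2^i$. The cost is at most $2c_i$.

\emph{Lazy flushes.} By Lemma~\ref{lem:align}, the arcs of source and target both start within $O(\theta2^i)$ of $g_i$, modulo $2^i$. We can therefore use a single value $R=O(\theta2^i)$, and a single function $\kappa$, for all flushes of level $i$. A flush costs $O(\Delta_i(c_i+w_i+\mu_i))$, plus a constant times the weight of the source arc, plus $O(L)$ per defect of source or target.

To bound the last two terms, consider an \emph{era} of level $i$, that is, a maximal period in which the level is not rebuilt. Suppose that $X$ nodes are flushed from it in the era, and put $t=1+X/2^i$. The labels in successive sources of level $i$ increase, and so do the labels in successive targets in level $i$. All labels of the era lie in an interval of length $X+O(2^i)$. So each node lies in $O(t)$ arcs of sources and targets.

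Between two appearances in a source, a node advances by at least $2^i-2\Delta_i\ge2^{i-1}$ list positions. In the whole era it advances by at most $X+d_i$. So it lies in $O(t)$ sources. Between two appearances in a target, it is flushed or collected. So it lies in $O(t)$ targets, plus one for each time it is collected.

Marks persist during an era, and at most $\theta2^i$ nodes are marked at any flush. The weights and defects of level $i$ in the era therefore cost
\[
O(2^it+L\theta2^it)=O(2^i+X),
\]
plus $O(L)$ per collected hole. We charge the term $X$ to the flushed nodes. We charge the term $2^i$ to the rebuild that opened the era, or to the initialization.
\end{proof}

\section{Two Layouts}\label{sec:layouts}

Both layouts are given by a \emph{reading order} of the bit positions $0,\dots,i-1$ for each level $i$. We reach node $s$ from the root by reading the bits of $s$ in this order as left and right turns.

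\subsection{Dynamic Optimality}

The first layout reads the bits in increasing order of position. This is the order in which a rotor walk visits a level~\cite{Rotor}. It satisfies (L1) with $w_i=b_i$ and (L2) with $c_i=1$.

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Suppose that $\beta(r)\ge\gamma\log\log r/\log r$ for some $\gamma>0$ and all large $r$. Choose an integer $a\ge3$ with $24\cdot2^{-a}\le\gamma$, let $b_i=a+\lceil\log(i/\log i)\rceil$, and let $q$ be a large constant. If $L\le q$, we use \MP.

Put $\nu_i=2^{i-a}\log i/i$. Then $\nu_i/2<\Delta_i\le\nu_i$ and $\nu_{i+1}\ge\frac85\nu_i$. Hence $S_i\le3\nu_i\le6\Delta_i$, and
\[
4S_i\le12\nu_i\le\frac\gamma2\cdot\frac{\log i}i\,2^i\le\beta(2^{i+1})\,2^i .
\]
So \eqref{eq:param} holds. Run \QP{} in the eager mode with the layout above. Lemma~\ref{lem:cost} charges $O(1)$ per flushed node, and $O(2^{b_k}b_k)=O(k)$ per hole collected in level $k$. By Lemma~\ref{lem:flow} and \eqref{eq:opt}, the total cost is $O(\WS(\sigma)+n\log n)=O(\OPT(\sigma)+n\log n)$.

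Conversely, suppose that $\beta(r)\log r/\log\log r\to0$ along some sequence $r\to\infty$. For these $r$, let $L=2\lceil\log r\rceil+2$ and $\beta'=\max\{\beta(r),1/n\}$. An algorithm that maintains slack $\beta(\cdot)$ has slack $\beta'$ for all ranks at least $2^{L/2-1}$. By Section~\ref{sec:lower} and \eqref{eq:opt}, its competitive ratio is $\Omega(F(n,\beta')/L)$, which is unbounded.
\end{proof}

\subsection{The Full Tradeoff}

For smaller slack, we keep the bit positions near $i-b$ close to the end of the reading order. As in the oblivious tape simulations of~\cite{HS,PF}, we rearrange $O(\lambda)$ positions once every $\lambda$ steps, for each scale $\lambda$.

\begin{lemma}\label{lem:layout}
Let $b_i=b$ for all $i$, and let $w\le b$ be a power of two. There is a layout with $w_i=w$ and $\sum_{i<L}c_i=O(L\log(2b/w))$.
\end{lemma}
\begin{proof}
Let $B$ be the least power of two with $B\ge b$, and call $w,2w,\dots,B$ the \emph{scales}. For a scale $\lambda$, put $i_\lambda=\lambda\lfloor i/\lambda\rfloor$ and
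\[
Q_\lambda(i)=\{\,0\le e<i:\ e\ge i_\lambda\ \text{ or }\ |e-(i_\lambda-b)|\le2\lambda\,\}.
\]
This set has at most $5\lambda$ elements and contains all positions within distance $\lambda$ of $i-b$. Since $i_{2\lambda}\in\{i_\lambda,i_\lambda-\lambda\}$, we have $Q_\lambda(i)\subseteq Q_{2\lambda}(i)$.

Read first the positions outside $Q_B(i)$, then those of $Q_B(i)\setminus Q_{B/2}(i)$, and so on, ending with $Q_w(i)$. Read each group in increasing order. All elements of $Q_B(i)$ exceed $i-4B$, so the order begins with $0,1,\dots,i-4B$ if $i\ge4B$.

For (L1), suppose first that $y\le B$, and take the least scale $\lambda\ge y$. The two nodes differ only in their last $5\lambda=O(w+y)$ turns. If $y>B$, they differ only in their last $4y$ turns.

For (L2), suppose that a scale $\lambda$ does not divide $i+1$. Then $Q_{\lambda'}(i+1)=Q_{\lambda'}(i)\cup\{i\}$ for all scales $\lambda'\ge\lambda$. So the orders for levels $i$ and $i+1$ agree except in their last $5\lambda$ entries, and we can take $c_i\le10\lambda$. If $w$ itself does not divide $i+1$, the new order is the old one followed by $i$, and $c_i=1$. In every case we can take $c_i\le8B+1$. Hence $c_i$ is at most $1$ plus $20$ times the sum of the scales that divide $i+1$. Each scale contributes at most $20L$ to $\sum_{i<L}c_i$.
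\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $b_i=b=\lceil\log(8/\beta)\rceil$ and $q=b+1$. If $q\ge L$, then $F(n,\beta)=\Omega(L^2)$, and \MP{} suffices. Otherwise \eqref{eq:param} holds, because $S_i<2\Delta_i$. Put $\xi=2^b/L$, and use the layout of Lemma~\ref{lem:layout}. At most $|\sigma|$ holes are collected, and $X_i\le4|\sigma|+6S_i$. Each charge per flushed node is $O(L)$, so the terms $6S_i$ contribute $O(n\log n)$.

If $\xi\le1$, use the eager mode, and let $w$ be the largest power of two that is at most $\min\{b,1/\xi\}$. Per request, the charges of Lemma~\ref{lem:cost} amount to
\[
O\bigl(L\log(2b/w)+2^bw\bigr)=O\bigl(L\log(2+\xi b)\bigr).
\]
If $\xi>1$, then $\Delta_i<2^i/L$, and we use the lazy mode with $w=1$. The charges amount to
\[
O\bigl(L\log(2b)+L\log(2+\xi)\bigr)=O\bigl(L\log(2+\xi b)\bigr).
\]
Finally, $b=\log L+\log\xi<L$. This gives $q^2=O(L\log(2+\xi))$ and $2+\xi b\le(2+\xi\log L)^2$. As $\xi<16/(\beta L)$, the amortized cost is $O(F(n,\beta))$.
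\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
Theorem~\ref{thm:lower} with $\beta=1/n$ gives amortized cost $\Omega(\log^2n)$, and \eqref{eq:opt} turns this into a ratio of $\Omega(\log n)$. \MP{} pays $O(\log^2r)$ for a request of rank $r$, and hence $O(\log n\cdot\WS(\sigma))$ in total.
\end{proof}

\section{Related Work}\label{sec:related}

\noindent\textbf{Self-Adjusting Complete Trees.} The model, MRU trees, \MP{} and the working set lower bound are due to Avin, Mondal and Schmid~\cite{AMS}. They observe that \MP{} can incur quadratic cost; Corollary~\ref{cor:exact} shows that every online MRU algorithm must. Avin, Bienkowski, Salem, Sama, Schmid and Schmidt~\cite{Rotor} prove that \textsc{Rotor-Push} is $12$-competitive and that \textsc{Random-Push} is $16$-competitive, when an access costs the depth plus one. They also show that \textsc{Rotor-Push} can leave an item at a depth linear in its rank. Our first layout is their rotor order, and it is the treatment of holes that yields a depth guarantee. Their algorithms are simpler than ours, and we do not try to improve their constants. SeedTree~\cite{Seed} uses hashing to support local routing, in a variant in which a node hosts several items.

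\medskip
\noindent\textbf{Lists and Working Set Structures.} On a list, move-to-front keeps the exact recency order and is constant-competitive~\cite{ST}, so no tradeoff arises. Iacono's working set structure~\cite{Iacono} and layered working-set trees~\cite{BDDH} pass items through queues of growing size, as we do. Their sizes grow doubly exponentially, and the guarantee on access cost is $O(\log r)$. Moving items down in batches is familiar from buffer trees~\cite{Arge}.

\medskip
\noindent\textbf{Search Trees of Nearly Optimal Depth.} The closest analogue of our question concerns the height of a binary search tree under insertions and deletions. After work of Andersson and Lai~\cite{AL}, Fagerberg~\cite{Fag96,Fag99} showed that height $\lceil\log(n+1)+\varepsilon\rceil$ costs $\Theta(1/\varepsilon)$ amortized rebalancing work. Golin, Iacono, Langerman, Munro and Nekrich~\cite{Golin} maintain depths within an additive constant of the ideal given by access frequencies. In these problems the order of the keys is fixed and the shape changes. In ours the shape is fixed, and the cost comes from transporting items through it.

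\medskip
\noindent\textbf{Tape Simulations.} The nested zones in Lemma~\ref{lem:layout} adapt the technique of Hennie and Stearns~\cite{HS}, in the oblivious form of Pippenger and Fischer~\cite{PF}. Our use of Lemma~\ref{lem:small}, which finds a constant amount of work at each of many geometric scales, is in the spirit of the overlap argument of Paterson, Fischer and Meyer~\cite{PFM}.

\section{Conclusion}\label{sec:conclusion}

We determined, up to constant factors, the amortized online cost of every slack between zero and one, and found the smallest rank-dependent slack that permits dynamic optimality. Two questions remain. Our lower bound uses the algorithm's ignorance of the next shift, and we do not know how much an offline algorithm can save. Our upper bounds are amortized and include an initialization cost, and it would be useful to attain them for every single request.

\appendix
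\section*{Appendix}

\section{Swaps Connected to the Access Path}\label{app:connected}

The algorithms of~\cite{Rotor} obey an additional rule: each swap involves a node that lies on the access path or was involved in an earlier swap for the same request. A similar convention appears in~\cite{AMS}. Our lower bounds clearly remain valid under this rule. We check that the upper bounds do too.

A swap performed twice changes nothing, so an algorithm can reach one further node at cost two. It thus suffices to pay, for each request, for the subtree spanned by the root and the nodes that we touch. This adds $O(n)$ for the initialization, $O(q^2+\log r)$ for steps 1 and 3, and $O(2^k)$ for $\Rebuild(k)$. In the eager mode, the target of each flush is the source of the flush that it calls. The interchanges of step~2 then form a connected chain from the node $f$ of step~3, and their lengths are already paid for.

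The lazy mode is used only with $w=1$, and it is enough to reach the source of each flush. Consider an arc of length $\Delta_i$ that starts at a multiple of $\Delta_i$. Join each node other than the first to the node obtained by clearing the highest bit of its offset in the arc. By (L1), this connects the arc with total length $\sum_{e<\log\Delta_i}2^e\,O(1+\log\Delta_i-e)=O(\Delta_i)$. A source with $k$ defects lies in two such arcs, except for $O(k)$ nodes. So it can be reached at cost $O(\Delta_i+i+ik)$. Only the middle term is not already counted in Lemma~\ref{lem:cost}, and its total is $\sum_iiX_i/\Delta_i=O(q|\sigma|+L^2)$.

\section{The Working Set Lower Bound}\label{app:ws}

For completeness, we derive the known lower bound in \eqref{eq:opt} for unrestricted swaps, by the phase argument for paging~\cite{ST}. Fix any algorithm. The \emph{height} of a request is the largest depth that its item has had since it was last requested, or since the start. It is at most the access cost plus the number of upward moves of the item in that period. A swap moves only one item up. So the total cost is at least $\sum_{d\ge1}M_d$, where $M_d$ counts the requests of height at least $d$.

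Let $1\le k\le L$ and $d=\max\{1,k-1\}$. Cut $\sigma$ into segments that each contain $2^k$ requests of rank at least $2^k$, and a remainder with fewer. Each segment requests at least $2^k$ distinct items: either those requests are for distinct items, or two are for the same item, with at least $2^k-1$ others in between. At most $2^d-1\le2^{k-1}$ items have depth less than $d$ when the segment begins. The first request in the segment for any other item has height at least $d$. Hence $m_k\le2M_d+2^k$, and
\[
\WS(\sigma)\le2\sum_{k\ge1}m_k\le8\sum_{d\ge1}M_d+O(n).
\]

\end{document}
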